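# Success-Based Step-Size Adaptation Without Selection: A Lower Bound and a Finite-Memory Construction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correa, Wanner and Fonseca (2016) showed that, for every $\lambda\ge2$, a suitably tuned success-based $(1,\lambda)$ Evolution Strategy converges exponentially on symmetric, strictly unimodal functions of one variable. The case $\lambda=1$ is studied here. Every mutation is then accepted, and the search point is a martingale. It is proved that their rule converges to the optimum with probability zero, whatever its two multipliers and initial state. Nevertheless, selection is not necessary. A step-size rule with finite memory, which observes only successes and failures, is constructed. With a single parameter setting, it makes the $(1,1)$-ES converge exponentially, almost surely, on every strictly unimodal function of one variable, symmetric or not. With mutations along coordinate axes, and parameters depending on the dimension and condition number, the same holds on smooth strongly convex functions of any number of variables. The rule is unchanged when success and failure are exchanged. The speed guaranteed by the proof is positive, but far too small for practical use.

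**Keywords:** Step-size Adaptation, Evolution Strategy, Selection, Martingale, Lyapunov Function, Convergence Rate

## 1 Introduction

In an Evolution Strategy (ES), selection is expected to move the search towards the optimum, while step-size adaptation keeps mutations at a scale where selection is effective. When every offspring survives, the search is a random walk, and this case is customarily dismissed as unable to optimize [2].

Correa, Wanner and Fonseca [1] analyzed a single-parent ES for functions of one variable, in which the step size is multiplied by $\alpha_s\ge1$ after a success and by $\alpha_f\le1$ after a failure. Under comma selection, they obtained exponential convergence on symmetric, strictly unimodal functions for every number of offspring $\lambda\ge2$. Their strategy compares the new point with the parent even though the parent is always discarded. Consequently, when $\lambda=1$, selection disappears but the step size still receives one bit of information per iteration. The present work determines whether that bit is enough.

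The answer has two parts. With the rule of [1], it is not enough: convergence to the optimum has probability zero for all multipliers, so the bound $\lambda\ge2$ cannot be improved (Proposition 1). With finite memory, it is enough: a step-size rule is constructed under which the $(1,1)$-ES converges exponentially, almost surely (Proposition 2). Neither symmetry nor continuity is required of a strictly unimodal function of one variable. Smooth strongly convex functions of $n$ variables are also covered, using axis-parallel mutations and parameters that depend on $n$ and on the condition number.

## 2 Literature Review

Stochastic Lyapunov functions were applied to self-adaptive ESs by Semenov and Terkel [3], and to the design of success-based rules in [1]. Exponential (or linear) convergence of the success-based $(1+1)$-ES is known on positively homogeneous functions [4] and on classes containing the smooth strongly convex functions [5, 6]. Linear convergence of a step-size adaptive ES to local minima is treated in [7]. All of these strategies use selection. For $\lambda=1$, it is shown in [8] that cumulative step-size adaptation without cumulation makes the logarithm of the step size perform a random walk on linear functions.

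The closest results on processes without drift give the controller much more information. Gurel-Gurevich, Peres and Zeitouni [9] localize a martingale by controlling its variance as a function of its position. Engquist, Ren and Yang [10] minimize a function by a diffusion whose variance depends on the objective value. When the minimum value is known, they prove convergence in probability at an algebraic rate, including on multimodal functions, which are not considered here. In the present work, the controller sees no positions, mutations or objective values, and the main difficulty is to find out when the search is near the optimum.

Several ideas from other sources are used. Reducing a step size in response to oscillation goes back at least to Kesten [11], and also underlies cumulative step-size adaptation [12]. The weights of the statistic (3), and the logarithmic gain that they produce, are borrowed from the treatment of marginal pinning models by Giacomin, Lacoin and Toninelli [13]. The detection of a hidden path in noise is studied in a different model in [14]. The proof of Proposition 1 uses standard arguments on subinvariant measures and last exits [15], and the last inequality in (6) is the usual estimate for random coordinate descent [16]. The Lyapunov function (10) is a variant of the one in [1].

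## 3 The Proposed ES

A $(1,1)$-ES for minimizing $f:\mathbb R^n\to\mathbb R$ has a decision vector $x_t$ and a step size $d_t>0$. Each iteration consists of a mutation, which is always accepted, and a comparison:

$$
x_{t+1}=x_t+d_tz_t,\qquad
\xi_t=\begin{cases}+1&\text{if } f(x_{t+1})>f(x_t)\quad\text{(failure)}\\ -1&\text{if } f(x_{t+1})\le f(x_t)\quad\text{(success).}\end{cases}\tag{1}
$$

The rule of [1], where $n=1$ and $z_t$ is uniform in $[-1,1]$, is

$$
d_{t+1}=\begin{cases}\alpha_f\,d_t&\text{if }\xi_t=+1\\ \alpha_s\,d_t&\text{if }\xi_t=-1.\end{cases}\tag{2}
$$

In the proposed ES, $z_t=\mu_tu_t$, where $u_t$ is a coordinate unit vector. The $\mu_t$ are independent, and are either all uniform in $[-1,1]$ or all standard normal. The parameters are integers $N\ge3$ and $m\ge2$, and a factor $0<\alpha<1$.

Iterations are grouped into *blocks* of length $3N$, during which the step size and the axis remain fixed. Numbering the outcomes of a block $\xi_0,\dots,\xi_{3N-1}$, let

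$$
Q=-\sum_{j=2N}^{3N-1}\xi_jY_j,\qquad Y_j=\sum_{\ell=1}^{N}\frac{\xi_{j-\ell}}{\sqrt\ell}.\tag{3}
$$

The block raises an *alarm* if $Q\ge\sqrt N(\ln N)^{3/4}$. Adaptation takes place only between blocks:

1. After an alarm, the step size is multiplied by $\alpha$, and the axis is redrawn uniformly at random.
2. After $m$ consecutive blocks with the same step size and no alarm, the step size is doubled.

The initial axis is also drawn uniformly. The memory consists of the outcomes of the current block, a counter up to $m$, and the current axis. For $n=1$, only the step size is ever adapted.

Note that $x_t$ is a martingale, so its expected distance to the optimum never decreases. Moreover, $Q$ is unchanged when all outcomes change sign. The rule only observes whether outcomes agree with one another, and cannot tell which of them were improvements.

A function of one variable is *strictly unimodal* if, for some $x^*$, it is strictly decreasing on $(-\infty,x^*]$ and strictly increasing on $[x^*,\infty)$. For $n\ge1$ and $\kappa\ge1$, let $\mathcal F_{n,\kappa}$ consist of the functions $\psi\circ f_0$ on $\mathbb R^n$, where $\psi$ is strictly increasing and, for some $\sigma>0$, $f_0$ is $\sigma$-strongly convex with a $\kappa\sigma$-Lipschitz gradient. By convention, $\mathcal F_{1,1}$ also contains all strictly unimodal functions. The minimum point is denoted by $x^*$. All of these functions, as well as all convex functions, satisfy

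$$
f(x+v)<f(x)\ \Longrightarrow\ f(x+\tau v)<f(x)\quad\text{for all }0<\tau\le1.\tag{4}
$$

## 4 Theoretical Background

In what follows, $c$ and $C$ denote positive absolute constants, which may change from line to line. In particular, they do not depend on the objective function or on the strategy parameters.

Let $p_j$ be the density of the sum of $j$ of the variables $\mu_t$. There is an absolute constant $j_*$ such that

$$
\begin{aligned}
p_j(y)&\le C/\sqrt j &&\text{for } j\ge1,\\
p_j(y)&\ge c/\sqrt j &&\text{for } j\ge j_*,\ |y|\le5\sqrt j,\\
|p_j(y)-p_j(z)|&\le C|y-z|/j &&\text{for } j\ge3.
\end{aligned}\tag{5}
$$

The first two bounds follow from the local limit theorem [17, Ch. VII]: for centered, independent and identically distributed variables with a bounded density and finite variance, the density of the normalized sum converges uniformly to the normal density. For the third, both characteristic functions are bounded in modulus by $(1+\omega^2/3)^{-1/2}$. Fourier inversion then gives $|p_j'|\le\frac1{2\pi}\int|\omega|(1+\omega^2/3)^{-j/2}\,\mathrm d\omega=\frac{3}{\pi(j-2)}$.

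Given $f\in\mathcal F_{n,\kappa}$, let $x^u$ be the minimum point of $f$ on the line through $x$ with direction $u$. There is a $\sqrt\kappa$-Lipschitz function $\Phi$ such that, for a uniformly random axis $u$,

$$
\|x-x^*\|\le\Phi(x),\qquad \|x-x^u\|\le\Phi(x),\qquad E[\Phi(x^u)^2]\le\Big(1-\frac1{n\kappa}\Big)\Phi(x)^2.\tag{6}
$$

For a strictly unimodal function, take $\Phi(x)=|x-x^*|$. Otherwise, normalize $f_0(x^*)=0$ and take $\Phi=\sqrt{2f_0/\sigma}$. The Lipschitz bound follows from $\|\nabla f_0\|^2\le2\kappa\sigma f_0$, and the first two inequalities follow from strong convexity. The third follows from $f_0(x^u)\le f_0(x)-\langle\nabla f_0(x),u\rangle^2/(2\kappa\sigma)$ and $\|\nabla f_0\|^2\ge2\sigma f_0$.

The two results of this work can now be stated.

**Proposition 1.** *Consider the process (1) with rule (2), where the $z_t$ are independent and identically distributed, symmetric about the origin, and almost surely nonzero.*

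*(a) Let $f$ be a Borel function satisfying (4), let $\alpha_s\ge\alpha_f>0$, and let $x^*$ be any point of $\mathbb R^n$. Then $P(x_t\to x^*)=0$ for Lebesgue-almost every $(x_0,d_0)$.*

*(b) Let $n=1$, let $z_t$ be uniform in $[-1,1]$ or standard normal, and let $f$ be strictly unimodal and symmetric around its minimum point $x^*$. Then $P(x_t\to x^*)=0$ for all $\alpha_s,\alpha_f>0$ and every $(x_0,d_0)$.*

**Proposition 2.** *For every $n\ge1$ and $\kappa\ge1$, there exist $N$, $m$, $\alpha$ and $a>0$ with the following property. For every $f\in\mathcal F_{n,\kappa}$ and every $(x_0,d_0)$, the proposed ES almost surely satisfies*

$$
\|x_t-x^*\|\le\exp(-at)\quad\text{and}\quad d_t\le\exp(-at)\tag{7}
$$

*for all sufficiently large $t$. In particular, one choice of $N$, $m$, $\alpha$ and $a$ serves all strictly unimodal functions of one variable.*

For $n\ge2$, the mutations in Proposition 2 cannot be made isotropic, for a classical reason. Steps that are spherically symmetric given the past can be realized as successive exits of a Brownian motion from balls. If $x_t\to x^*$, the radii tend to zero, so the Brownian path also tends to $x^*$. For $x_0\ne x^*$ this has probability zero, because Brownian motion in two or more dimensions neither hits a given point nor converges as time tends to infinity.

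## 5 Non-Convergence Analysis

Part (a) of Proposition 1 is considered first. Let $\mathcal E$ be the event $x_t\to x^*$. If $d_t$ exceeds a positive level infinitely often, then, by the conditional Borel–Cantelli lemma, the steps do not tend to zero. Thus, $d_t\to0$ almost surely on $\mathcal E$. This settles the case $\alpha_f\ge1$, so assume $\alpha_f<1$.

Let $K$ be the transition kernel of $X_t=(x_t,d_t)$, and let $\nu$ be the measure $\mathrm dx\,\mathrm d\delta/\delta$ on states $(x,\delta)$. Define $\pi(y,\delta)=P(f(y+\delta z_0)<f(y))$. For any measurable $\varphi\ge0$, changing variables to the new position and step size, and using the symmetry of $z_0$, gives

$$
\int K\varphi\,\mathrm d\nu=\int\varphi(y,\delta)\,\big[1-\pi(y,\delta/\alpha_s)+\pi(y,\delta/\alpha_f)\big]\,\mathrm d\nu(y,\delta).\tag{8}
$$

Here, $1-\pi(y,\delta/\alpha_s)$ accounts for arrivals by a success, and $\pi(y,\delta/\alpha_f)$ for arrivals by a failure. By (4), $\pi(y,\cdot)$ is nonincreasing. The bracket is therefore at most one, and $\nu K\le\nu$.

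Fix a compact set $D\subset\mathbb R^n\times(0,\infty)$. Let $\nu_0=\nu|_D$ and $\nu_{t+1}=(\nu_tK)|_{D^c}$, so that $\nu_t$ describes paths that start in $D$ and have not returned to it. If $\sum_{t\le T}\nu_t\le\nu$, then $\sum_{t\le T+1}\nu_t\le\nu|_D+(\nu K)|_{D^c}\le\nu$. By induction, $\sum_t\nu_t\le\nu$.

For $\varepsilon>0$, consider the sets

$$
G_\ell=\{(x,\delta):\|x-x^*\|\le\varepsilon,\ \alpha_f^{\ell+1}<\delta\le\alpha_f^{\ell}\}.
$$

Each has measure $v_n\varepsilon^n\ln(1/\alpha_f)$, where $v_n$ is the volume of the unit ball. Since $d_{t+1}\ge\alpha_fd_t$, a path converging to $(x^*,0)$ visits $G_\ell$ for all sufficiently large $\ell$. Let $h(X)$ be the probability, starting from $X$, that $\mathcal E$ occurs and $X_t\notin D$ for all $t\ge1$. By Fatou's lemma,

$$
\int_Dh\,\mathrm d\nu\le\liminf_{\ell\to\infty}\sum_t\nu_t(G_\ell)\le v_n\varepsilon^n\ln(1/\alpha_f).\tag{9}
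$$

As $\varepsilon$ is arbitrary, the integral is zero. On $\mathcal E$, a path starting in $D$ has a last visit to $D$, and hence

$$
\int_DP_X(\mathcal E)\,\mathrm d\nu(X)=\sum_{t\ge0}\int_Dh\,\mathrm d(\nu_0K^t)=0,
$$

because $\nu_0K^t\le\nu$. Since $D$ is arbitrary, part (a) follows.

In part (b), take $x^*=0$. Three cases arise.

In the case where $\alpha_s\ge\alpha_f$, scale invariance shows that $P(\mathcal E)$ is a function of $x_0/d_0$ only. By part (a), this function vanishes almost everywhere. Since $x_1/d_1$ has a density for every initial state, it vanishes everywhere.

In the case where $\alpha_s<\alpha_f$ and $\alpha_s\alpha_f\ge1$, note that the success probability never exceeds $1/2$. Thus, $\ln d_t$ is a submartingale with bounded increments. Its martingale part almost surely converges or has upper limit $+\infty$, so $d_t\to0$ has probability zero.

Finally, let $\alpha_s<\alpha_f$ and $\alpha_s\alpha_f<1$, so that $\alpha_s<1$. Write $r=|x|/d$. As long as $x_t$ keeps its sign, the outcomes are determined by the signs of the mutations. With multipliers determined by those signs, the series $\sum_t|z_t|d_t/d_0$ is almost surely finite, by the law of large numbers, and its law does not depend on the initial state. Hence, there is an $r_0$ such that, from $r\ge r_0$, the process stays at distance at least $|x_0|/2$ from zero with probability at least $1/2$.

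From any state, an outward mutation with $|z_t|\ge1/2$ leads to $r\ge r_1=1/(2\alpha_f)$. From $r\ge r_1$, an inward mutation with $|z_t|\le r_1(1-\sqrt{\alpha_s})$ is a success, and multiplies $r$ by at least $1/\sqrt{\alpha_s}$. Therefore, $r\ge r_0$ is reached with a probability bounded away from zero, uniformly in the state. The conditional probability of $\mathcal E$ given the past is thus bounded away from one, and Lévy's zero–one law gives $P(\mathcal E)=0$. This completes the proof of Proposition 1.

## 6 Convergence Rate Analysis

A run of the proposed ES is divided by its alarms into *epochs*. If an epoch starts at $x$ with step size $d$, let $s=d\sqrt{3Nm}$, which is the scale of the distance covered in $m$ blocks. The following Lyapunov function is evaluated at the start of each epoch:

$$
V(x,s)=\ln\big(\Phi(x)^\theta+s^\theta\big)-k\ln s,\qquad 0<k<\theta\le\tfrac12.\tag{10}
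$$

Proposition 2 is proved in three steps:

1. Showing that alarms are rare in blocks that do not cross the minimum of the current line, and have probability bounded below in blocks that start near it.
2. Deducing that an epoch either performs an accurate line search or greatly increases the step size.
3. Choosing the parameters so that $\exp(V)$ contracts in expectation, and deriving (7).

### 6.1 Detection of the Minimum

Let $g$ be any strictly unimodal function with its minimum at zero, and let $y_0,\dots,y_{3N}$ be the positions in a block with step size $d$. The block *crosses* unless these positions are all positive or all negative. An alarm in a block that does not cross is *false*.

**Lemma 1.** *For all $N$ larger than an absolute constant:*

*(a) from any $y_0$, a false alarm has probability at most $q_N=2/\sqrt{\ln N}$;*

*(b) if $|y_0|\le d\sqrt N$, an alarm has probability at least $c$.*

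*Proof.* By rescaling, take $d=1$. If the block does not cross, then $\xi_j=\operatorname{sign}(y_0)\operatorname{sign}(\mu_j)$. In that event, $Q$ equals the statistic (3) computed from the independent fair signs $\operatorname{sign}(\mu_j)$. The latter has second moment $N\sum_{\ell\le N}1/\ell\le2N\ln N$, and (a) follows from Chebyshev's inequality.

For (b), it suffices to show that

$$
E[Q]\ge c\sqrt N\ln N\quad\text{and}\quad E[Q^2]\le CN(\ln N)^2.\tag{11}
$$

Indeed, the Paley–Zygmund inequality then gives $P(Q\ge E[Q]/2)\ge E[Q]^2/(4E[Q^2])\ge c$, and $E[Q]/2$ exceeds the alarm threshold for large $N$.

*The bias of an outcome.* Let $\xi(y,z)=\operatorname{sign}(g(z)-g(y))$. Since $g$ takes each value at most twice, ties have probability zero, and $\xi_j=\xi(y_j,y_{j+1})$ almost surely. The conditional expectation of $\xi_j$ given $y_0,\dots,y_j$ is $b(y_j)$, where

$$
b(y)=\int p_1(z-y)\,\xi(y,z)\,\mathrm dz.
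$$

An outward mutation always fails, and an inward mutation can fail only if it passes zero. For $y\ne0$, $b(y)$ is therefore twice the probability of passing zero and failing. Hence, $0\le b(y)\le P(|\mu_0|>|y|)$. Moreover, for almost every pair $z<0<y$, exactly one of the two moves between $y$ and $z$ fails. Consequently,

$$
0\le b\le1,\qquad\int b\le E|\mu_0|\le1,\qquad\int_{-1}^1b\ge2\int_0^1\!\!\int_{-1}^0p_1(y-z)\,\mathrm dz\,\mathrm dy\ge c.\tag{12}
$$

Let $b_0=b$ and $b_\ell=p_\ell*b$, so that $b_\ell(y)=E[b(y_\ell)\mid y_0=y]$. From (5) and (12),

$$
\int b_\ell\le1,\qquad 0\le b_\ell\le\frac C{\sqrt{\ell+1}},\qquad b_\ell(z)\ge\frac c{\sqrt{\ell+1}}\ \text{ for }|z|\le1,\ \ell\ge j_*.\tag{13}
$$

*The first moment.* Consider a term of (3), and write $i=j-\ell$, so that $N\le i\le3N$. By the Markov property,

$$
E[\xi_i\xi_j]=\iint p_i(y-y_0)\,p_1(z-y)\,\xi(y,z)\,b_{\ell-1}(z)\,\mathrm dy\,\mathrm dz.
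$$

By (5) and (13), replacing $p_i(y-y_0)$ with $p_i(z-y_0)$ changes this integral by at most $C/N$. Since $\xi$ is antisymmetric and $p_1$ is even, $\int p_1(z-y)\xi(y,z)\,\mathrm dy=-b(z)$. Thus,

$$
-E[\xi_i\xi_j]\ge\int p_i(z-y_0)\,b(z)\,b_{\ell-1}(z)\,\mathrm dz-\frac CN.\tag{14}
$$

The integral is nonnegative. For $\ell>j_*$, restricting it to $|z|\le1$ and using (5), (12) and (13) shows that it is at least $c/\sqrt{N\ell}$. Summing over $j$ and $\ell$ gives

$$
E[Q]\ge c\sqrt N\sum_{j_*<\ell\le N}\frac1\ell-C\sum_{\ell\le N}\frac1{\sqrt\ell}\ge c\sqrt N\ln N-C\sqrt N,
$$

which proves the first inequality in (11) for large $N$.

*The second moment.* Write $-Q=A+B$, where

$$
A=\sum_{j=2N}^{3N-1}(\xi_j-b(y_j))Y_j,\qquad B=\sum_{j=2N}^{3N-1}b(y_j)Y_j.
$$

The terms of $A$ are martingale differences, so $E[A^2]\le\sum_jE[Y_j^2]$. Split $Y_j$ in the same way. Its martingale part has second moment at most $\sum_{\ell\le N}1/\ell$. By (13), the remaining part satisfies

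$$
E\Big[\Big(\sum_{\ell\le N}\frac{b(y_{j-\ell})}{\sqrt\ell}\Big)^2\Big]\le\frac C{\sqrt N}\sum_{1\le\ell\le\ell'\le N}\frac1{\sqrt{\ell\,\ell'(\ell'-\ell+1)}}\le C\ln N,
$$

where $\ell'\ge\ell'-\ell+1$ is used in the last inequality. Hence, $E[A^2]\le CN\ln N$.

To bound $B$, two estimates are needed for a walk with an arbitrary starting point. Let $w_0\ge w_1\ge\dots\ge0$, and let $r$ be a positive integer. Then

$$
E\Big[\Big(\sum_\ell w_\ell\,b(y_\ell)\Big)^r\Big]\le r!\,\Big(C\sum_\ell\frac{w_\ell}{\sqrt{\ell+1}}\Big)^r.\tag{15}
$$

This follows by expanding over ordered indices $\ell_1\le\dots\le\ell_r$, applying the Markov property and (13), and using $w_{\ell_i}\le w_{\ell_i-\ell_{i-1}}$, with $\ell_0=0$. In particular, uniformly in the starting point,

$$
\Big\|\sum_{\ell=0}^{N-1}b(y_\ell)\Big\|_{L^2}\le C\sqrt N,\qquad\Big\|\sum_{\ell=0}^{N-1}\frac{\xi_\ell}{\sqrt{\ell+1}}\Big\|_{L^4}\le C\ln N.\tag{16}
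$$

In the second sum, (15) bounds the contribution of the terms $b(y_\ell)$. The differences $\xi_\ell-b(y_\ell)$ contribute at most $C\sqrt{\ln N}$, by the Azuma–Hoeffding inequality.

Now let $L=\sum_{j=2N}^{3N-1}b(y_j)$. By the Cauchy–Schwarz inequality, $B^2\le\sum_jb(y_j)LY_j^2$. The joint density of $(y_N,\dots,y_{3N})$ is at most

$$
\frac C{\sqrt N}\prod_{i=N}^{3N-1}p_1(y_{i+1}-y_i).
$$

For fixed $j$, the product describes a point $y_j$ distributed according to Lebesgue measure, together with two independent walks started from it, one forwards and one backwards in time. The backward walk has outcomes $-\xi_{j-1},-\xi_{j-2},\dots$. Given $y_j$, (16) therefore bounds the $L^4$ norm of $Y_j$ by $C\ln N$. Applied to both walks, it bounds the $L^2$ norm of $L$ by $C\sqrt N$. It follows that

$$
E[b(y_j)LY_j^2]\le\frac C{\sqrt N}\int b(z)\,\sqrt N(\ln N)^2\,\mathrm dz\le C(\ln N)^2.
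$$

Summing over $j$ gives $E[B^2]\le CN(\ln N)^2$, and (11) is proved. ∎

### 6.2 Analysis of One Epoch

An epoch takes place on a line, on which the objective function is strictly unimodal. Let $y$ be the signed distance to the minimum on that line. For $j\ge0$, *stage* $j$ consists of the $m$ blocks with step size $2^jd$, and has scale $s_j=2^js$. Let $J$ be the stage in which the epoch ends, $Z$ the final position, and $M$ the largest value of $|y|$ in the epoch, endpoints included. Let $R=\max\{|y_0|,s\}$.

**Lemma 2.** *There are absolute constants $0<\theta\le1/2$ and $C_1\ge1$ such that, for all $m\ge2$ and all $N$ larger than an absolute constant, $J$ is almost surely finite and*

$$
E[s_J^{2\theta}]\le C_1R^{2\theta},\qquad E[M^{2\theta}]\le C_1R^{2\theta}.\tag{17}
$$

*Moreover, for every integer $I\ge1$,*

$$
E[|Z|^\theta]\le C_1\big(m^{-\theta/4}+\sqrt{Imq_N}\big)R^\theta\qquad\text{if }|y_0|\le4^Is,\tag{18}
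$$

$$
P(J<I)\le4^{-I}+Imq_N\qquad\text{if }|y_0|>4^Is.\tag{19}
$$

*Proof.* Continue the walk through all stages, ignoring alarms, so that $J$ is the first stage containing one. Let $r_j$ be the value of $|y|/s_j$ at the start of stage $j$.

It is shown first that, if $r_j\le3$, then stage $j$ contains an alarm with conditional probability at least an absolute constant $p>0$. Rescale the step size of the stage to one, and number its blocks from zero. Let $H$ count the blocks $\ell$ with $m/2\le\ell\le m-1$ that start in $[-\sqrt N,\sqrt N]$. For these blocks, $\sqrt N+3\sqrt{3Nm}\le5\sqrt{3N\ell}$. By (5), each is counted with probability between $c/\sqrt m$ and $C/\sqrt m$, and two blocks $\ell<\ell'$ are both counted with probability at most $C/\sqrt{m(\ell'-\ell)}$. Thus, $E[H]\ge c\sqrt m$ and $E[H^2]\le Cm$, so $P(H\ge1)\ge c$. The claim follows by applying Lemma 1(b) to the first block counted.

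Let $\eta=p/4$ and $\beta=(1+2\eta)/(1+3\eta)<1$. The displacement over stage $j$ has mean absolute value at most $s_j$. Writing $E_j$ for expectation given the history before that stage, $E_j[r_{j+1}]\le(r_j+1)/2$. Therefore,

$$
E_j\big[(1+\eta r_{j+1})\,\mathbf 1\{\text{no alarm in stage }j\}\big]\le\beta(1+\eta r_j).\tag{20}
$$

Indeed, if $r_j\le3$, the left-hand side is at most $1-p+2\eta=1-2\eta\le\beta$. If $r_j>3$, it is at most $1+2\eta r_j/3\le\beta(1+\eta r_j)$.

Let $j_0$ be the least $j\ge0$ with $s_j\ge|y_0|$. Then $s_{j_0}\le2R$ and $E[r_{j_0}]\le2$. Iterating (20) gives $P(J\ge j_0+\ell)\le2\beta^\ell$. Choose $0<\theta\le1/2$ such that $4^\theta\beta<1$. Summation of geometric series gives

$$
E[J+1]\le j_0+C,\qquad\sum_{j\ge0}s_j^{\tau}\,P(J\ge j)\le CR^{\tau}\quad\text{for }\tau\in\{\theta,2\theta\}.\tag{21}
$$

This proves the first bound in (17). Let $M_j$ be the largest displacement during stage $j$ from its starting point. It is independent of the event $J\ge j$, and Doob's inequality gives $E[M_j^2]\le4s_j^2$. Since $M^{2\theta}\le|y_0|^{2\theta}+\sum_{j\le J}M_j^{2\theta}$, the second bound also follows from (21).

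For (18), let $O_j$ be the largest diameter of the set of positions of a block in stage $j$. It too is independent of the event $J\ge j$. Doob's inequality for fourth moments, summed over the $m$ blocks, gives $E[O_j^4]\le Cm(s_j^2/m)^2=Cs_j^4/m$. If the last block of the epoch crosses, then $|Z|\le O_J$, and by (21),

$$
E[O_J^\theta]\le\sum_jP(J\ge j)\,E[O_j^\theta]\le Cm^{-\theta/4}R^\theta.
$$

Otherwise, the epoch ends in a false alarm. By Lemma 1(a), this has probability at most $q_N$ times the expected number of blocks in the epoch. Since $j_0\le2I$, that probability is at most $CImq_N$. By the Cauchy–Schwarz inequality and (17), this event contributes at most $C\sqrt{Imq_N}\,R^\theta$ to $E[|Z|^\theta]$, proving (18).

Finally, $J<I$ requires a false alarm or a crossing in the first $Im$ blocks. The former has probability at most $Imq_N$. If $|y_0|>4^Is$, Kolmogorov's maximal inequality bounds the probability of the latter by $\sum_{j<I}s_j^2/y_0^2\le4^{-I}$. This proves (19). ∎

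### 6.3 Parameter Setting

Let $\gamma=\theta/(2n\kappa)$. By (6) and Jensen's inequality,

$$
E[\Phi(x^u)^\theta]\le\Big(1-\frac1{n\kappa}\Big)^{\theta/2}\Phi(x)^\theta\le(1-\gamma)\Phi(x)^\theta.\tag{22}
$$

First, choose $\alpha\in(0,1)$ such that $C_1\alpha^\theta\le\gamma/4$. Next, choose $k\in(0,\theta)$ so small that $\alpha^{-k}(1-\gamma/2)\le\rho$, where $\rho=1-\gamma/4$. Finally, choose $I$, then $m$, and then $N$, so large that Lemma 2 applies and

$$
C_1\kappa\big(m^{-\theta/4}+\sqrt{Imq_N}\big)\le\frac\gamma4,\qquad 2C_1\kappa\sqrt{4^{-kI}+4^{-I}+Imq_N}\le\frac\gamma2.\tag{23}
$$

This is possible because $q_N\to0$. All choices depend only on $n$ and $\kappa$.

Consider an epoch that starts at $(x,s)$ and leads to $(x',s')$. Then $x'=x^u+Zu$ and $s'=\alpha2^Js$. Write $W=\Phi(x)^\theta+s^\theta$, and define $W'$ similarly. By (6), $R^\theta\le W$. The Lipschitz property of $\Phi$ gives

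$$
W'\le\Phi(x^u)^\theta+\kappa|Z|^\theta+\alpha^\theta s_J^\theta.\tag{24}
$$

It is claimed that, for each axis $u$,

$$
E[2^{-kJ}W'\mid u]\le\Phi(x^u)^\theta+\frac\gamma2W.\tag{25}
$$

In the case where $|y_0|\le4^Is$, bound $2^{-kJ}$ by one. By (18) and (23), the second term in (24) has expectation at most $\gamma W/4$. By (17) and the choice of $\alpha$, so does the third.

In the case where $|y_0|>4^Is$, (19) gives $E[4^{-kJ}\mid u]\le4^{-kI}+4^{-I}+Imq_N$. The Cauchy–Schwarz inequality, (17) and (23) then give

$$
E\big[2^{-kJ}(\kappa M^\theta+s_J^\theta)\mid u\big]\le2C_1\kappa\sqrt{E[4^{-kJ}\mid u]}\;R^\theta\le\frac\gamma2W.
$$

Since $|Z|\le M$, (25) holds in both cases.

Averaging over $u$ and using (22) yields the required contraction:

$$
E\big[e^{V(x',s')}\big]=(\alpha s)^{-k}E[2^{-kJ}W']\le\alpha^{-k}\Big(1-\frac\gamma2\Big)e^{V(x,s)}\le\rho\,e^{V(x,s)}.\tag{26}
$$

It remains to pass from epochs to iterations. Let a superscript $(i)$ refer to epoch $i\ge0$. By (26), Markov's inequality and the Borel–Cantelli lemma, almost surely $\exp(V^{(i)})\le\rho^{i/2}$ for all large $i$. Since $s^k\le W^{k/\theta}$, one has $\exp(V)\ge W^{1-k/\theta}$. Hence, $W^{(i)}\le\rho^{i/2}$ for all large $i$.

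Let $\Delta^{(i)}$ be the largest value of $\max\{\|x_t-x^*\|,d_t\}$ during epoch $i$. Within an epoch, $\|x_t-x^*\|\le2\Phi(x)+M$ and $d_t\le s_J$. By (17), the conditional expectation of $(\Delta^{(i)})^\theta$ at the start of the epoch is at most $CW^{(i)}$. Thus,

$$
P\big((\Delta^{(i)})^\theta>\rho^{i/4},\ W^{(i)}\le\rho^{i/2}\big)\le C\rho^{i/4}.
$$

A second application of the Borel–Cantelli lemma shows that, almost surely, for all large $i$,

$$
\Delta^{(i)}\le\rho^{i/(4\theta)}\le\exp\Big(-\frac i{32n\kappa}\Big).\tag{27}
$$

The duration of the epochs is controlled by the step size itself, because

$$
s^{(i)}=s^{(0)}\,\alpha^i\,2^{J^{(0)}+\dots+J^{(i-1)}}.
$$

Since $s^{(i)}\to0$, the exponent of $2$ is at most $i\log_2(1/\alpha)$ for all large $i$. An epoch lasts at most $3Nm(J+1)$ iterations, so the first $i$ epochs last at most $\Lambda i$ iterations, where $\Lambda=3Nm(1+\log_2(1/\alpha))$. Every sufficiently late iteration $t$ therefore belongs to an epoch $i\ge t/\Lambda-1$. By (27), inequalities (7) hold with

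$$
a=\frac1{33\,n\kappa\Lambda},
$$

which completes the proof of Proposition 2.

## 7 Conclusions

In this paper, success-based step-size adaptation was studied in the absence of selection. For the two-multiplier rule of [1] under comma selection, on symmetric, strictly unimodal functions of one variable, two offspring were shown to be necessary for convergence to the optimum at any speed. With finite memory, one offspring was shown to suffice for almost sure exponential convergence on all strictly unimodal functions of one variable. The same was shown on smooth strongly convex functions, using axis-parallel mutations and parameters depending on the dimension and condition number. The information exploited is a weak negative correlation between outcomes, which appears when the walk visits the minimum of the current line.

The constants were not optimized. Because the false-alarm bound decays only as $1/\sqrt{\ln N}$, the proof requires very long blocks and gives a very small value of $a$. The least amount of memory that permits convergence without selection, and the best rate attainable from successes and failures alone, remain open.
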